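\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ReLU}{ReLU}

\title[A short proof of global universality]{A short proof of the global universality of two-layer neural networks with ReLU activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hatano, Ikeda, Ishikawa and Sawano showed that two-layer ReLU networks are dense in a weighted space of continuous functions on the whole real line. We prove their theorem by one piecewise linear interpolation in the variable $x/(1+|x|)$. The proof needs no duality, no cut-off and no separate estimate near infinity. It produces an explicit network together with an error bound.
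\end{abstract}

\maketitle

\section{Introduction}

A neural network is built from affine maps and one fixed nonlinear function, its activation. A universality theorem states that such networks approximate every function of a given class.

This note concerns networks with one real input, two layers and the activation $\ReLU(x):=\max(x,0)$. They form the linear space
\[
\mathcal X:=\operatorname{Span}\{\ReLU(a\,\cdot+b)\,:\,a\ne0,\ b\in\mathbb R\}.
\]
The classical universality theorems \cite{Cybenko89,Funahashi89,HSW89} give uniform approximation on compact sets. To approximate on all of $\mathbb R$ at once, Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS21} worked with the space
\[
\mathcal Y:=\left\{f\in{\rm C}(\mathbb R)\,:\,
\frac{f(x)}{1+|x|}\text{ has finite limits as }x\to\pm\infty\right\}
\]
and the norm
\[
\|f\|_{\mathcal Y}:=\sup_{x\in\mathbb R}\frac{|f(x)|}{1+|x|}.
\]
The two limits may differ. For $f=\ReLU(a\,\cdot+b)$ they are $\ReLU(\pm a)$, so $\mathcal X\subset\mathcal Y$. Our purpose is to give a short proof of the main result of \cite{HIIS21}.

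\begin{theorem}\label{thm:main}
Every $f\in\mathcal Y$ is the limit, in the norm $\|\cdot\|_{\mathcal Y}$, of a sequence in $\mathcal X$.
\end{theorem}

We end the introduction with a comparison with earlier work. The proof in \cite{HIIS21} uses the Hahn--Banach and Riesz representation theorems to pass to an annihilating measure on $[-\infty,\infty]$. It shows that this measure vanishes on $\mathbb R$ by approximating compactly supported functions with piecewise linear ones, and then deals with the masses at $\pm\infty$. The sequel \cite{HIIS22} applies the same scheme to powers of $\ReLU$. Its introduction also indicates a direct route: subtract a network with the right growth at infinity, and then approximate the remainder by a compactly supported function. A cut-off estimate of this kind appears in \cite[Section 3]{HIIS22}. Both routes combine piecewise linear approximation on a compact interval with a further argument at infinity. We need only the first of these steps, and we prove it below. The reason is that the substitution $t=x/(1+|x|)$ turns the weighted norm into the uniform norm on $[-1,1]$ \emph{and preserves piecewise linearity}.

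The ingredients have precedents. Polygonal approximation, and the expansion of a polygon in terms of its changes of slope, go back at least to Lebesgue \cite{Lebesgue98}. Dividing by $1+|x|$ to obtain a function on a compact space is the first step of \cite{HIIS21}; Lindsey \cite[Section 4]{Lindsey26} also interprets this norm by compactification, in a study of networks of fixed size. Our substitution is a variant of the transfer of ReLU networks to a sphere by homogeneity. That device was used by Bach \cite{Bach17}, and by Mhaskar and Poggio \cite{MhPo16} to approximate smooth functions on the whole space with the weight $\sqrt{1+|x|^2}$. For other results on noncompact domains, see \cite{CST23,vanNuland23}.

\section{Proof of the main theorem}

Throughout, we write
\[
t=\frac{x}{1+|x|}.
\]
The map $x\mapsto t$ is an increasing homeomorphism of $\mathbb R$ onto $(-1,1)$, with inverse $x=t/(1-|t|)$. We call a continuous function on an interval \emph{polygonal} if finitely many points cut the interval into pieces on each of which the function is affine.

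\begin{definition}
For $F\in{\rm C}([-1,1])$, set
\[
TF(x):=(1+|x|)\,F(t)\quad(x\in\mathbb R).
\]
\end{definition}

\begin{lemma}\label{lem:polygon}
If $G$ is polygonal on $[-1,1]$, then $TG\in\mathcal X$.
\end{lemma}

\begin{proof}
If $G(t)=\alpha+\beta t$ on an interval, then
\begin{equation}\label{eq:key}
TG(x)=\alpha(1+|x|)+\beta x
\end{equation}
on the corresponding interval of $x$. Hence $TG$ is polygonal on $\mathbb R$, once $0$ is included among the cut points. Let $x_j$ be the cut points, and let $d_j$ be the jump of the slope of $TG$ at $x_j$. The continuous function
\[
TG-\sum_j d_j\ReLU(\cdot-x_j)
\]
has the same slope on all pieces, so it is affine. Every affine function lies in $\mathcal X$, being a linear combination of the two functions
\[
x+b=\ReLU(x+b)-\ReLU(-x-b)\quad(b=0,1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f\in\mathcal Y$ and put $F(t):=f(x)/(1+|x|)$. By the definition of $\mathcal Y$, the function $F$ extends continuously to $[-1,1]$, and $f=TF$. For $n\ge1$, let $G_n$ agree with $F$ at the points $j/n$, $j=-n,\dots,n$, and be affine between consecutive ones. Then $TG_n\in\mathcal X$ by Lemma \ref{lem:polygon}. Each value $G_n(t)$ is a convex combination of values of $F$ at points within $1/n$ of $t$. Therefore
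\begin{equation}\label{eq:error}
\|f-TG_n\|_{\mathcal Y}
=\sup_{|t|<1}|F(t)-G_n(t)|
\le\sup_{\substack{s,t\in[-1,1]\\ |s-t|\le1/n}}|F(t)-F(s)|.
\end{equation}
The right-hand side tends to $0$ as $n\to\infty$, because $F$ is uniformly continuous on $[-1,1]$.
\end{proof}

\begin{remark}
The approximating network can be read off from $f$. By \eqref{eq:key}, $TG_n$ is the polygon that interpolates $f$ at the $2n-1$ points
\[
x_j=\frac{j}{n-|j|}\quad(|j|<n)
\]
and has the slopes $\lim_{x\to\pm\infty}f(x)/x$ on the two outer half-lines. The proof of Lemma \ref{lem:polygon} writes it as a combination of at most $2n+2$ units that do not depend on $f$, namely
\[
\ReLU(x-x_j)\ \ (|j|<n),\quad \ReLU(-x),\quad \ReLU(\pm(x+1)).
\]
Its error is bounded by \eqref{eq:error}.
\end{remark}

\end{document}
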